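# A Computational Threshold for the Robustification Parameter in Penalized Huber Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustification parameter τ of the Huber loss is usually chosen to balance bias against tail robustness. We show that it also decides the cost of computing the ℓ₁-penalized estimator by the local adaptive majorize-minimization (LAMM) algorithm started at zero. With $n$ observations, $d$ independent Gaussian covariates and penalty level λ, there is a sharp threshold at $\tau_c=\lambda\sqrt{n/\{2\log(d/n)\}}$. Below it, the error contracts by a constant factor from the first iteration on. Above it, the number of iterations needed to halve the error diverges. If the updates carry small random errors, this number is of order $\|\beta^*\|_2/\tau_c$ up to logarithmic factors. For τ below a constant multiple of $\tau_c$, linear convergence extends to correlated sub-Gaussian designs. The value of τ recommended for skewed errors lies in the slow phase, but one preliminary run with a smaller value makes the cost of the whole iteratively reweighted procedure logarithmic.

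## 1 Introduction

Let $(y_i,x_i)$, $1\le i\le n$, be independent copies of $(y,x)$, where
$$y=x^{\top}\beta^*+\varepsilon,$$
the vector $\beta^*\in\mathbb R^d$ has support $\mathcal S$ of size $s\ge1$, and $d\ge 3n$. The Huber loss $\ell_\tau$ is defined by $\ell_\tau(0)=0$ and $\ell_\tau'(u)=\operatorname{sign}(u)\min(|u|,\tau)$. To handle heavy-tailed errors, Pan, Sun and Zhou (2021) solve a sequence of convex programs
$$\min_\beta\ F(\beta):=\mathcal L(\beta)+\sum_{j=1}^d\lambda_j|\beta_j|,\qquad \mathcal L(\beta)=\frac1n\sum_{i=1}^n\ell_\tau(y_i-x_i^\top\beta). \tag{1.1}$$
The first program, the Huber-Lasso, has $\lambda_j\equiv\lambda$. Each later one has $\lambda_j=\lambda p'(|\tilde\beta_j|/\lambda)$, where $\tilde\beta$ is the previous output and $p'\ge0$ is nonincreasing with $p'(0)=p'(0+)=1$. Every program is solved by the LAMM algorithm of Fan et al. (2018), a proximal gradient method with a line search.

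In that analysis the first program is the expensive one. Starting from zero, the bound is of order $\|\beta^*\|_2^2/\epsilon^2$ iterations for tolerance $\epsilon$, while each later program needs only logarithmically many. The authors attribute the difference to the lack of global strong convexity. This suggests that a small τ, which removes most of the curvature far from $\beta^*$, should be the worst case.

We ask how the cost of the first program depends on τ, and find that a small τ is the good case. Write
$$R=\|\beta^*\|_2,\qquad \Lambda=\log(d/n),\qquad \tau_c=\lambda\sqrt{\frac{n}{2\Lambda}}. \tag{1.2}$$

1. For sub-Gaussian designs with a small-ball property and $\tau\lesssim\tau_c$, LAMM needs $O(\log\{(R+\tau)/\epsilon\})$ iterations from zero. It uses no side constraint and no path of penalty levels (Theorem 1).
2. For standard Gaussian designs the threshold is exactly $\tau_c$. Halving the error takes a bounded number of iterations if $\tau\le(1-\alpha)\tau_c$, and a diverging number if $\tau\ge(1+\alpha)\tau_c$ (Theorem 3).
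3. Above the threshold, $R/\tau_c+\log(\tau_c/\epsilon)$ iterations suffice, up to powers of Λ (Theorem 4). Updates with random relative errors of size ν force $\nu R/\tau_c$ iterations, up to a constant (Theorem 3).

Let $\sigma^2$ be the noise variance. If $\lambda\asymp\sigma\sqrt{\log(d)/n}$ and $\Lambda\asymp\log d$, then $\tau_c\asymp\sigma$. The choice $\tau\asymp\sigma\sqrt{n/(s+\log d)}$, which controls the bias under skewed errors, therefore lies in the slow phase. Theorem 2 shows how to compute that estimator at logarithmic cost nonetheless.

### 1.1 Related literature

Earlier geometric rates for sparse regression are of three kinds.

**Side constraints.** Agarwal, Negahban and Wainwright (2012) prove linear convergence up to statistical precision over an ℓ₁-ball. Fan, Li and Wang (2017) and Loh (2017) treat robust losses in this way. They work in a region where restricted strong convexity holds, which for the Huber loss has radius of order τ.

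**Continuation.** Xiao and Zhang (2013) lower λ gradually so that the Lasso iterates stay sparse. Our count of active coordinates uses their sparse-eigenvalue device, which goes back to Zhang and Huang (2008). For the square-root Lasso, Li et al. (2016) prove local linear convergence, and Mayrink Verdun et al. (2024) obtain a global rate by reweighted least squares.

**Sharpness.** The closest work is Shen et al. (2023). They observe that a robust loss grows linearly far from $\beta^*$ and quadratically near it, and we use this two-zone picture. Their hard thresholding method needs a sparsity level, an initial step matched to $R$ within a factor of three, and a two-phase step schedule. Ding and Wang (2023) exploit sharpness through a purpose-built non-Euclidean method. Here the ordinary line search finds the steps, and the limit is the exact minimizer of (1.1).

Line searches can stall near a kink (Asl and Overton, 2020), and our slow phase is a high-dimensional instance of this. We know of no earlier threshold in τ.

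### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|u\|_n=\|u\|/\sqrt n$ for $u\in\mathbb R^n$. The design matrix $X$ has rows $x_i^\top$ and columns $X_j$. The score vector is $\psi(\beta)=(\ell_\tau'(y_i-x_i^\top\beta))_{i\le n}$, so $\nabla\mathcal L=-X^\top\psi/n$. The Bregman divergence is
$$D(b,\beta)=\mathcal L(b)-\mathcal L(\beta)-\langle\nabla\mathcal L(\beta),b-\beta\rangle.$$
Let $\omega(\beta)$ be the smallest $\ell_\infty$-norm of a subgradient of $F$ at β. We call β *$\epsilon$-optimal* if $\omega(\beta)\le\epsilon$. The map $\operatorname{soft}$ is coordinatewise soft thresholding. Constants $c,C>0$ may change between occurrences.

## 2 Linear Convergence from Zero

### 2.1 LAMM algorithm

Fix $\gamma>1$ and $\phi_{\min}>0$. Given the iterate $\beta_k$ and a coefficient φ, form
$$b=\operatorname{soft}\big(\beta_k-\nabla\mathcal L(\beta_k)/\phi,\ (\lambda_j/\phi)_{j\le d}\big).$$
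The *trial point* $\tilde b=b$ is accepted if
$$D(\tilde b,\beta_k)\le\tfrac{\phi}{2}\|\tilde b-\beta_k\|^2. \tag{2.1}$$
We then set $\beta_{k+1}=\tilde b$, $\phi_k=\phi$ and $\Delta_k=b-\beta_k$. Otherwise φ is multiplied by γ and a new trial is made. The search starts at $\phi_{\min}$ when $k=0$, and at $\max(\phi_{\min},\phi_{k-1}/\gamma)$ afterwards.

This is also the line search of Nesterov (2013). By telescoping, $k$ iterations use at most
$$2k+\log_\gamma(\phi_{k-1}/\phi_{\min}) \tag{2.2}$$
trials. The *monotone variant* (Beck and Teboulle, 2009) starts the search at $\phi_{k-1}$ when $k\ge1$. Theorems 1–3 hold for both variants.

We allow relative errors in the sense of Rockafellar (1976).

**Definition 1.** Let $0\le\nu\le1/6$. A run is *ν-accurate* if each trial point satisfies $\operatorname{sign}(\tilde b)=\operatorname{sign}(b)$ and $\|\tilde b-b\|\le\nu\|b-\beta_k\|$. In the *ν-dithered* run, $\tilde b$ is obtained by adding $\nu U\|b-\beta_k\|$ to the modulus of the largest entry of $b$. Here $U$ is uniform on $[0,1]$ and drawn afresh at each trial, ties go to the first index, and $\tilde b=0$ if $b=0$.

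The ν-dithered run is ν-accurate, and $\nu=0$ gives the exact algorithm.

### 2.2 Deterministic analysis

**Definition 2.** Let $m$ be an integer, $K\ge1$ and $\kappa,\theta\in(0,1]$. Put $a=1/8$, $\mu=a\kappa^2/4$ and $p_0=\{\mu/(50K)\}^2$. The event $\mathcal E$ holds if every $m$-sparse unit vector $v$ satisfies
$$\|Xv\|_n\le K,\qquad \#\{i:|x_i^\top v|\ge\kappa\}\ge n/2,\qquad \#\{i:|x_i^\top v|<\theta\}\le p_0n .$$

Set $\sigma_*=\|\psi(\beta^*)\|_n+\lambda\sqrt s$ and $R_0=\|\beta_0-\beta^*\|$.

**Proposition 1.** *There are $c_1,q\in(0,1)$ and $C_1$, depending only on $(K,\kappa,\theta,\gamma)$, with the following property. Suppose that $\mathcal E$ holds, that $0\le\lambda_j\le\lambda$ for all $j$, and that $\lambda_j\ge\lambda/2$ outside a set $E$ with $|E|\le m/9$. Consider a ν-accurate run with*
$$\sigma_*\le c_1\min(\tau,\lambda\sqrt m),\quad \nu\le c_1,\quad \|\beta_0\|_0\le m/3,\quad \phi_{\min}\le\min(1,\tau/R_0).$$

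*(a) $F$ has an $m/3$-sparse minimizer $\hat\beta$ with $\|\hat\beta-\beta^*\|\le C_1\sigma_*$.*

*(b) If all trial points of iterations $0,\dots,k$ are $m/3$-sparse, then*
$$\|\beta_{k+1}-\hat\beta\|\le(1-q)\|\beta_k-\hat\beta\|,\qquad \omega(\beta_{k+1})\le C_1\|\beta_k-\hat\beta\|,\qquad \phi_k\le C_1. \tag{2.3}$$

*(c) If $\min(\tau,R_0)\le c_1\lambda\sqrt m$, then all trial points are $m/3$-sparse.*

At distance $e\gg\tau$ from the solution, few residuals lie in the quadratic zone, and the line search accepts a coefficient $\phi\lesssim\tau/e$. The threshold $\lambda/\phi$ is then at least proportional to the current error, which keeps the next iterate sparse. In effect, the line search performs continuation by itself.

### 2.3 Random analysis

**Condition 1.** There are $\sigma_x,A_0\ge1$ such that, for all unit vectors $u$ and all $t>0$,
$$\mathbb P(|u^\top x|\ge\sigma_xt)\le2e^{-t^2/2},\qquad \mathbb P(|u^\top x|\le t)\le A_0t.$$
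Moreover, $\mathbb E\varepsilon^2\le\sigma^2$.

Centered Gaussian covariates with covariance eigenvalues bounded away from zero and infinity qualify, with or without an intercept. The error may be skewed and may depend on $x$.

**Proposition 2.** *Under Condition 1 there are $K,\kappa,\theta$ and $c_2\in(0,1)$, depending only on $(\sigma_x,A_0)$, such that $\mathcal E$ holds for $m=\lfloor c_2n/\Lambda\rfloor$ with probability at least $1-Ce^{-cn}$.*

In the next two theorems the constants depend only on $(\sigma_x,A_0,\gamma)$ and the function $p'$.

**Theorem 1.** *Assume Condition 1. There are $c_0,C_0>0$ such that the following holds whenever*
$$C_0(\sigma+\lambda\sqrt s)\le\tau\le c_0\tau_c,\qquad \phi_{\min}\le\min(1,\tau/R),\qquad\nu\le c_0. \tag{2.4}$$
*With probability at least $1-Ce^{-cn}$, every ν-accurate run for the Huber-Lasso with $\beta_0=0$ satisfies (2.3) for all $k\ge0$. In particular, it reaches an $\epsilon$-optimal point within $C\log\{2+(R+\tau)/\epsilon\}$ iterations.*

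The range for τ is nonempty under the usual scalings $n\gtrsim s\Lambda$ and $\lambda\gtrsim\sigma\sqrt{\Lambda/n}$. No upper bound on $R$ is imposed.

**Remark 1.** A condition on $\phi_{\min}$ is unavoidable, because on $\mathcal E$ an exact iteration moves $\beta_{\mathcal S}$ by at most $(K\tau+\lambda\sqrt s)/\phi_{\min}$. By (2.2), a needlessly small value costs only $\log_\gamma(1/\phi_{\min})$ extra trials in total.

For larger τ we add one preliminary run.

**Theorem 2.** *Assume Condition 1. Let $\tau_0\le\tau$, let (2.4) hold with $\tau_0$ in place of τ, and let $\epsilon\le c_0\tau_0/\sqrt n$. Run LAMM from zero on the Huber-Lasso with parameter $\tau_0$. Then solve the first $T$ programs (1.1) with parameter τ, starting each at the previous output and taking $\phi_{\min}=1$. Stop each run when $\omega\le\epsilon$. With probability at least $1-C\exp(-cn\tau_0^2/\tau^2)$, the total number of iterations is at most*
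$$C\{\log(1+R/\tau_0)+T\log(\tau_0/\epsilon)\}.$$

The $T$ outputs are $\epsilon$-optimal solutions of the original programs. For $\epsilon\le n^{-1/2}$, the weak oracle theorem of Pan, Sun and Zhou therefore applies to them under its own assumptions.

## 3 The Sharp Threshold

We now consider the Huber-Lasso with $\beta_0=0$ along a sequence of problems, with γ fixed.

**Condition 2.** We have $x\sim\mathsf N(0,I_d)$ and $\varepsilon=\sigma\xi$, where ξ is independent of $x$ and has a fixed law with $\mathbb E\xi^2=1$. Further, $d/n\to\infty$, $\log d=o(n)$ and $R/\tau_c\to\infty$. For a fixed $A>0$ and a sufficiently small $c_0=c_0(\gamma,A)$,
$$\sigma+\lambda\sqrt s\le c_0\min(\tau,\tau_c),\quad \frac R{\tau_c}\le\Big(\frac dn\Big)^A,\quad \Big(\frac nd\Big)^{A}\le\phi_{\min}\le\min\Big(1,\frac\tau R\Big),\quad \nu\le\frac{c_0}\Lambda .$$

Let $N=\min\{k:\|\beta_k-\beta^*\|\le R/2\}$ be the number of iterations needed to halve the initial error.

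**Theorem 3.** *Assume Condition 2 and fix $\alpha\in(0,1)$.*

*(i) Let $\tau\le(1-\alpha)\tau_c$. With probability tending to one, the exact and the ν-dithered runs satisfy (2.3) for all $k<\lfloor(d/n)^\alpha\rfloor$, and $N\le C$. The constants do not depend on α.*

*(ii) Let $\tau\ge(1+\alpha)\tau_c$. With probability tending to one, every ν-accurate run, including the exact one, has*
$$N\ge c\log(d/n),\qquad\text{and}\qquad N\ge c\,(d/n)^{\alpha/5}\ \text{ for the monotone variant.}$$

*(iii) Let $\tau\ge(1+\alpha)\tau_c$ and $\nu>0$. Uniformly in $k\ge1$, the ν-dithered run satisfies*
$$\mathbb P(N\le k)\le C\,\frac{k\,\tau_c}{\nu R}+o(1).$$

The contraction factor in (i) does not deteriorate as α decreases, so the transition is abrupt. Above the threshold, spurious coordinates dominate the proximal step unless a fixed fraction of the residuals is $O(\tau_c)$. Progress is possible only from such points, and a long step must be very precise to land on another one.

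The linear dependence on $R/\tau_c$ in (iii) is the right one.

**Theorem 4.** *Assume Condition 2 and $\tau\ge\tau_c$. With probability tending to one, every ν-accurate run of LAMM (the non-monotone variant) satisfies $\|\beta_k-\hat\beta\|+\omega(\beta_k)\le\epsilon$ for all $\epsilon\le\tau_c$ and all*
$$k\ge C\Lambda^4\{R/\tau_c+\log(\tau_c/\epsilon)\}.$$
*In particular, $N\le C\Lambda^4R/\tau_c$.*

For example, take $d=n^2$, $R/\tau_c=n$ and the dithered run with $\nu=c_0/\Lambda$. Then $N$ is bounded at $\tau=0.99\,\tau_c$, while $N=n^{1+o(1)}$ at $\tau=1.01\,\tau_c$.

**Remark 2.** For exact non-monotone LAMM above the threshold, we prove only $c\Lambda\le N\le C\Lambda^4R/\tau_c$. This locates the threshold but leaves the order of $N$ open. Dithering is used solely to rule out long steps that happen to leave many residuals small.

## 4 Extension to General Robust Losses

**Condition 3.** The loss is $\ell_\tau(u)=\tau^2\ell(u/\tau)$. The function ℓ is even, convex and differentiable, with $\ell(0)=0$ and $\ell''(0)=1$. Its derivative is concave on $[0,\infty)$, and $\bar c=\sup\ell'<\infty$.

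**Corollary 1.** *Under Condition 3, Theorems 1–4 hold with $\bar c\tau$ and $\bar c\tau_0$ in place of τ and $\tau_0$, and with constants that also depend on ℓ. The threshold is thus $\tau_c/\bar c$.*

All five losses listed by Pan, Sun and Zhou satisfy Condition 3. The threshold is $\tau_c$ for the Huber loss and both pseudo-Huber losses. It is $2\tau_c$ and $3\tau_c/\sqrt8$ for their two smoothed Huber losses.

## Appendix A Preliminaries

Replacing $(\ell,\tau)$ by $(\bar c^{-2}\ell(\bar c\,\cdot),\bar c\tau)$ leaves $\ell_\tau$ unchanged, so we may assume $\bar c=1$. All proofs below are written for such a loss, and so they also prove Corollary 1. Choose $u_0\in(0,1]$ with $\ell''\ge1/2$ almost everywhere on $[-u_0,u_0]$, and take $a=u_0/8$ in Definition 2. For the Huber loss, $u_0=1$.

**Lemma A.1.** *Let $d_\tau(r,w)=\ell_\tau(r+w)-\ell_\tau(r)-\ell_\tau'(r)w$.*

*(i) The function $\ell'_\tau$ is 1-Lipschitz, and $|\ell_\tau'(r)|$ is nondecreasing in τ and at most $\min(|r|,\tau)$. Also*
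$$d_\tau(r,w)\le\min\{w^2/2,\ 2\tau|w|,\ 4\tau w^2/|r|\}.$$

*(ii) If $|\ell_\tau'(r)|\le a\tau$, then $|r|\le\tau$ and $d_\tau(r,w)\ge a\min(w^2,\tau|w|)$.*

*(iii) If $\tau\ge(1+\alpha)\tau_c$ and $|\ell_\tau'(r)|<(1+3\alpha/4)\tau_c$, then $|r|\le C_\alpha\tau_c$.*

*Proof.* (i) Concavity of $\ell'$ gives the first sentence, the first two bounds, and $\ell_\tau''(u)\le\tau/|u|$. The third bound follows from this last inequality if $|w|\le|r|/2$, and from the second bound otherwise.

(ii) The hypothesis forces $|r|\le u_0\tau/4$. Hence $\ell_\tau''\ge1/2$ within distance $u_0\tau/2$ of $r$. Integrating twice gives $d_\tau(r,w)\ge\frac14\min(w^2,u_0\tau|w|/2)$.

(iii) By monotonicity in τ we may take $\tau=(1+\alpha)\tau_c$. Now use $\ell'(u)\to1$ as $u\to\infty$. ∎

On $\mathcal E$, duality gives
$$\|(X^\top u/n)_J\|\le K\|u\|_n\qquad\text{for all }u\in\mathbb R^n,\ |J|\le m. \tag{A.1}$$
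Call $\bar\beta$ *well fitted* if $\|\psi(\bar\beta)\|_n\le a\sqrt{p_0}\,\tau$. Then Lemma A.1(ii) applies to all but $p_0n$ of its residuals. For an $m$-sparse $v$, at least $n/4$ of these rows also have $|x_i^\top v|\ge\kappa\|v\|$. Therefore
$$D(\bar\beta+v,\bar\beta)\ge\mu\|v\|\min(\|v\|,\tau). \tag{A.2}$$

For a trial made at β, write $\Delta=b-\beta$. The optimality condition defining $b$ is
$$-\nabla_j\mathcal L(\beta)-\phi\Delta_j\in\lambda_j\,\partial|b_j|\qquad\text{for all }j. \tag{A.3}$$

**Lemma A.2.** *In a ν-accurate run, for every $w\in\mathbb R^d$,*
$$\begin{aligned}F(\beta_{k+1})-F(w)&\le\tfrac{\phi_k}2\big\{\|w-\beta_k\|^2-\|w-\beta_k-\Delta_k\|^2+\nu^2\|\Delta_k\|^2\big\}\\&\le\phi_k\|\Delta_k\|\,\|w-\beta_k\|-\tfrac38\phi_k\|\Delta_k\|^2 .\end{aligned} \tag{A.4}$$
*Moreover,*
$$\omega(\beta_{k+1})\le\|\nabla\mathcal L(\beta_{k+1})-\nabla\mathcal L(\beta_k)\|_\infty+\phi_k\|\Delta_k\|. \tag{A.5}$$

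*Proof.* The function $Q(w)=F(w)-D(w,\beta_k)+\frac{\phi_k}2\|w-\beta_k\|^2$ is $\phi_k$-strongly convex with minimizer $b=\beta_k+\Delta_k$. Hence
$$Q(b)+\tfrac{\phi_k}2\|w-b\|^2\le Q(w)\le F(w)+\tfrac{\phi_k}2\|w-\beta_k\|^2.$$
On vectors with the sign pattern of $b$, $Q$ is a quadratic centered at $b$. With (2.1), this gives $F(\tilde b)\le Q(\tilde b)=Q(b)+\frac{\phi_k}2\|\tilde b-b\|^2$, which proves the first line of (A.4). The second follows by expanding the square. Finally, (A.5) follows from (A.3), since $b$ and $\tilde b$ have the same signs. ∎

Taking $w=\beta_k$, and then a minimizer $w=\hat\beta$, gives
$$F(\beta_k)-F(\beta_{k+1})\ge\tfrac38\phi_k\|\Delta_k\|^2,\qquad\|\Delta_k\|\le3\|\beta_k-\hat\beta\|. \tag{A.6}$$

## Appendix B Proofs of Propositions

### B.1 Proof of Proposition 1

We take $c_1$ as small as each step requires. Note that $1\le s\le c_1^2m$.

*Step 1: the minimizer.* The vector $\beta^*$ is well fitted. For an $m/2$-sparse β at distance $e$ from $\beta^*$, (A.1) and (A.2) give
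$$F(\beta)-F(\beta^*)\ge\mu e\min(e,\tau)-K\sigma_*e.$$
This is positive when $e>K\sigma_*/\mu$. So the minimum of $F$ over $m/2$-sparse vectors is attained at some $\hat\beta$ with $\|\hat\beta-\beta^*\|\le K\sigma_*/\mu$. Then $\|\psi(\hat\beta)\|_n\le2K^2\sigma_*/\mu$, so $\hat\beta$ is well fitted. By (A.1), the set
$$\hat J=\{j:|\nabla_j\mathcal L(\hat\beta)|\ge\lambda/2\}$$
has at most $m/9$ elements.

Stationarity in the nonzero coordinates gives $\operatorname{supp}\hat\beta\subseteq E\cup\hat J$, so $\|\hat\beta\|_0\le2m/9\le m/2-1$. Thus $\hat\beta$ minimizes $F$ along every coordinate direction. Since the penalty is separable, $\hat\beta$ is a global minimizer. This proves (a).

Put $h(e)=\min(1,\tau/e)$. Since $F(\beta)-F(\hat\beta)\ge D(\beta,\hat\beta)$, every $m/3$-sparse β satisfies
$$F(\beta)-F(\hat\beta)\ge\mu\,h(e)\,e^2,\qquad e=\|\beta-\hat\beta\|. \tag{B.1}$$

*Step 2: long steps are accepted.* Let $B=32K^2/\theta$. We claim that a trial made at β is accepted if β and $b$ are $m/3$-sparse and $\phi\ge Bh(e)$. If $e\le2\tau/\theta$, then $\phi\ge K^2$ and the claim is immediate.

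Suppose $e>2\tau/\theta$. We first show that
$$\phi\|\Delta\|\ge\mu\tau/2. \tag{B.2}$$
This follows from $\phi\ge B\tau/e$ if $\|\Delta\|\ge\mu e/(8K)$. Otherwise $e':=\|b-\hat\beta\|\ge e/2\ge\tau$. Convexity and (A.3) give
$$F(b)-F(\hat\beta)\le D(b,\beta)+\phi\|\Delta\|e'.$$
The left side is at least $\mu\tau e'$ by (B.1), while $D(b,\beta)\le2K\tau\|\Delta\|\le\mu\tau e'/2$. This proves (B.2).

Outside a set of at most $2p_0n$ rows, the residuals at β have modulus at least $\theta e-\tau\ge\theta e/2$. Apply the second bound of Lemma A.1(i) on the exceptional set, with the Cauchy–Schwarz inequality, and the third bound elsewhere. With $\tilde\Delta=\tilde b-\beta$,
$$D(\tilde b,\beta)\le\frac{8K^2\tau}{\theta e}\|\tilde\Delta\|^2+2K\tau\sqrt{2p_0}\,\|\tilde\Delta\|.$$
The first term is at most $\phi\|\tilde\Delta\|^2/4$. So is the second, because (B.2) gives $\phi\|\tilde\Delta\|\ge\mu\tau/4\ge8K\tau\sqrt{2p_0}$. Hence (2.1) holds.

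*Step 3: contraction.* Write $e_k=\|\beta_k-\hat\beta\|$. Suppose that $\beta_{k+1}$ is $m/3$-sparse and $\phi_k\le\gamma Bh(e_k)$. By (A.4) and (A.6),
$$\|b-\hat\beta\|^2+\frac2{\phi_k}\{F(\beta_{k+1})-F(\hat\beta)\}\le(1+9\nu^2)e_k^2.$$
Thus $e_{k+1}\le\|b-\hat\beta\|+3\nu e_k\le2e_k$. It follows that $e_{k+1}^2\le\|b-\hat\beta\|^2+12\nu e_k^2$ and $h(e_{k+1})\ge h(e_k)/2$. Now (B.1) yields
$$\Big(1+\frac{\mu}{\gamma B}\Big)e_{k+1}^2\le(1+14\nu)e_k^2.$$
For small $c_1$ this gives $e_{k+1}\le(1-q)e_k$.

*Step 4: induction.* We show that every trial at iteration $k$ has $\phi\le\gamma Bh(e_k)$. For the first trial at $k=0$, this follows from $e_0\le R_0+\tau$. For the first trial at a later $k$, it follows from $\phi\le\phi_{k-1}$ and $e_k\le e_{k-1}$. By Step 2, a rejected sparse trial has $\phi<Bh(e_k)$, so the next trial inherits the bound. Step 3, (A.5) and (A.6) now give (b).

For (c), we verify sparsity within the same induction. Consider a trial with $\phi\le\gamma Bh(e_k)$, where $\beta_k$ is $m/3$-sparse and $e_k\le e_0$. Every $j\in\operatorname{supp}b\setminus(E\cup\hat J)$ satisfies
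$$|\phi(\beta_k-\hat\beta)_j-\nabla_j\mathcal L(\beta_k)|>\lambda/2.$$
Also $\|\psi(\beta_k)\|_n\le\min\{\tau,\|\psi(\hat\beta)\|_n+Ke_k\}$. For any set $J$ of at most $m$ such indices, (A.1) gives
$$\tfrac\lambda2\sqrt{|J|}\le\phi e_k+K\|\psi(\beta_k)\|_n\le C\{\sigma_*+\min(\tau,R_0)\}\le\tfrac\lambda6\sqrt m .$$
So there are at most $m/9$ such indices, and $\|b\|_0\le m/3$. ∎

### B.2 Proof of Proposition 2

Take $K=8\sigma_x$, $\kappa=1/(4A_0)$ and $\theta=p_0/(2A_0)$, and fix a support of size $m$.

For a unit vector $v$ we have $\mathbb E\exp\{(v^\top x)^2/(4\sigma_x^2)\}\le3$, so $\mathbb P(\|Xv\|_n>4\sigma_x)\le e^{-2n}$. A $1/2$-net of size $5^m$ gives the first requirement.

The slabs $\{z\in\mathbb R^m:|v^\top z|<t\}$ form a class of VC dimension $O(m)$. The expected uniform deviation of their empirical probabilities is therefore at most $C\sqrt{m/n}$ (Vershynin, 2018, Theorem 8.3.23). For small $c_2$, the bounded differences inequality shows that the deviation is at most $p_0/2$ with probability at least $1-e^{-np_0^2/8}$. This gives the other two requirements.

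Finally, $\log\binom dm\le c_2n\{3+\log(1/c_2)\}$. For small $c_2$, a union bound over supports completes the proof. ∎

## Appendix C Proofs of Theorems

Throughout, $m=\lfloor c_2n/\Lambda\rfloor$. Each theorem assumes that $\lambda\sqrt s/\tau_c$ is small, so $n/\Lambda$ is large and $\lambda\sqrt m\ge\sqrt{c_2}\,\tau_c$.

### C.1 Proofs of Theorems 1 and 2

A variable $Z\in[0,1]$ satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Apply this to $\ell_\tau'(\varepsilon_i)^2/\tau^2$. With probability at least $1-e^{-t}$,
$$\|\psi(\beta^*)\|_n^2\le2\sigma^2+\tau^2t/n. \tag{C.1}$$
For Theorem 1, take $t=cn$ with $c$ small. Then (2.4) and Proposition 2 verify all hypotheses of Proposition 1, including that of (c). It remains to note that $\|\hat\beta\|\le R+\tau$.

For Theorem 2, take $t=cn\tau_0^2/\tau^2$. Then $\sigma_*$ is as small a multiple of $\tau_0$ as we wish, for both parameters τ and $\tau_0$. Proposition 1 applies to the preliminary run.

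Consider any run to which it applies, and let $e$ be the distance from the output to the minimizer. By (B.1) and $\epsilon$-optimality,
$$\mu e\min(e,\tau_0)\le\epsilon\sqrt m\,e.$$
Hence $e\le\tau_0/2$. The output is therefore $m/3$-sparse and within $\tau_0$ of $\beta^*$.

Choose $\gamma_0>0$ with $p'(\gamma_0)\ge1/2$. At most $s+\tau_0^2/(\gamma_0\lambda)^2\le m/9$ of the next weights are below $\lambda/2$. So Proposition 1, including (c), applies to the next run with $R_0\le\tau_0$. That run stops within $C\log(\tau_0/\epsilon)$ iterations. Induction completes the proof. ∎

### C.2 Proof of Theorem 3(i)

With probability tending to one, $\mathcal E$ holds and $\|\psi(\beta^*)\|_n\le2\sigma$. Parts (a) and (b) of Proposition 1 then apply. It remains to show that the trial points of the first $k_*=\lfloor(d/n)^\alpha\rfloor$ iterations are sparse.

For $j\notin\mathcal S$, run the algorithm with column $j$ deleted and with the same dithering variables. Its scores $\psi^{(j)}_k$ are independent of $X_j$ and have norm at most $\tau\sqrt n$. Call $j$ *exposed* if $|X_j^\top\psi_k^{(j)}|>n\lambda$ for some $k<k_*$.

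If $j$ is not exposed, induction over trials shows that the full and reduced runs agree for $k_*$ iterations, and that every trial point has $j$th coordinate zero. The expected number of exposed indices is at most
$$dk_*\exp\Big(-\frac{n\lambda^2}{2\tau^2}\Big)\le dk_*\Big(\frac nd\Big)^{1+2\alpha}\le n\Big(\frac nd\Big)^{\alpha}=o(m).$$
Since $s\le m/6$, Markov's inequality gives the required sparsity. Finally, $\sigma_*=o(R)$, so (2.3) implies $N\le C$. ∎

### C.3 Technical lemmas for the slow phase

Assume Condition 2 and $\tau\ge\tau_c$. Put $M=(d/n)^{\alpha/5}$; for Theorem 4, fix $\alpha=1/2$. For $u\in\mathbb R^n$ let
$$n_\pm(u)=\#\{j:|X_j^\top u|/n\ge\lambda(1\pm1/\Lambda)\}.$$

**Lemma C.1.** *The following hold with probability tending to one.*

*(a) The event $\mathcal E$ occurs, $\|(\varepsilon_i)_{i\le n}\|_n\le2\sigma$, and the $n$ singular values of $X$ lie in $[\sqrt d/2,2\sqrt d]$.*

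*(b) $\|\operatorname{soft}(X^\top u/n,\lambda)\|\ge M\|u\|_n$ for all $u$ with $\|u\|_n\ge(1+\alpha/2)\tau_c$.*

*(c) $n_-(u)\le C\{n_+(u)+n\Lambda\}$ for all $u$.*

*(d) Each column has at most $\alpha n/16$ entries of modulus below $\alpha/20$. Fewer than $\alpha n/8$ responses satisfy $|y_i|\le C_\alpha\tau_c$.*

*Proof.* (a) Use Proposition 2 and the law of large numbers. The singular values are $\sqrt d+O(\sqrt n)$ with probability tending to one (Vershynin, 2018, Theorem 4.6.1).

(b) Let $z=\sqrt{2\Lambda}/(1+\alpha/2)$ and $\rho=\mathbb P\{|\mathsf N(0,1)|\ge z+1\}$. Since $1-(1+\alpha/2)^{-2}>\alpha/2$, eventually $d\rho\ge n(d/n)^{\alpha/2}$. For a fixed unit vector $v\in\mathbb R^n$, at least $d\rho/2$ columns satisfy $|X_j^\top v|\ge z+1$, except with probability $e^{-d\rho/8}$.

A union bound extends this to a $\sqrt{n/d}$-net of the sphere with at most $e^{2n\Lambda}$ points. Soft thresholding is 1-Lipschitz, so by (a) every unit vector $v$ satisfies
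$$\|\operatorname{soft}(X^\top v,z)\|\ge\sqrt{d\rho/2}-2\sqrt n\ge M\sqrt n.$$
Take $v=u/\|u\|$ and use $\lambda\sqrt n/\|u\|_n\le z$.

(c) The sets $\{w\in\mathbb R^n:|w^\top u|\ge t\}$ form a class of VC dimension $O(n)$, and the columns are $d$ independent points. We use the relative VC inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability tending to one, uniformly over the class, the number of columns in a set and its expectation are each at most twice the other plus $Cn\Lambda$.

It therefore suffices to show that the normal tail $\bar\Phi$ satisfies
$$\bar\Phi(t-t/\Lambda)\le C\bar\Phi(t+t/\Lambda)+n/d\qquad(t>0,\ \Lambda\ge2).$$
If $t\ge2\sqrt{2\Lambda}$, the left side is at most $n/d$. Otherwise, the normal hazard rate at $r\ge0$ is at most $r+1$, so the logarithm of the ratio of the two tails is at most $(2t/\Lambda)(2t+1)\le C$.

(d) An entry has modulus below $\alpha/20$ with probability at most $0.04\alpha$. Hoeffding's inequality and $\log d=o(n)$ give the first claim. The density of $y$ is at most $1/R$, so Markov's inequality gives the second. ∎

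We work on this event from now on. Proposition 1(a) applies and gives $\|\hat\beta-\beta^*\|=o(R)$. Also $\|y\|_n\le CR$ and $F(0)\le CR^2$. Every trial with $\phi\ge4d/n$ is accepted, so
$$\phi_k\le4\gamma d/n. \tag{C.2}$$

**Lemma C.2.** *Every $\beta\in\mathbb R^d$ satisfies $F(\beta)-F(\hat\beta)\ge c\,e\min(e,\tau_c)$, where $e=\|\beta-\hat\beta\|$.*

*Proof.* Let $\delta=\beta-\hat\beta$. The optimality conditions at $\hat\beta$ give
$$F(\beta)-F(\hat\beta)\ge D(\beta,\hat\beta)+\tfrac\lambda2\|\delta_{\hat J^c}\|_1.$$
Put $m'=\lfloor m/2\rfloor$ and $z=\|\delta_{\hat J^c}\|_1/\sqrt{m'}$. Let $\delta^0$ retain the coordinates in $\hat J$ and the $m'$ largest other coordinates. Splitting the rest into blocks of size $m'$, in decreasing order of modulus, gives $\|\delta-\delta^0\|\le z$ and $\|X(\delta-\delta^0)\|_n\le Kz$.

Take $t=c_3\min(e,\tau_c)$, where the constant $c_3\le\kappa/8$ satisfies $4Kc_3\tau_c\le\lambda\sqrt{m'}$. Since $t\le\tau$, we have $\min(w^2,\tau|w|)\ge t|w|-t^2$. Sum Lemma A.1(ii) over the rows used in (A.2) for $\bar\beta=\hat\beta$ and $v=\delta^0$. This gives
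$$F(\beta)-F(\hat\beta)\ge at\big(\tfrac\kappa4\|\delta^0\|-Kz\big)-at^2+2Ktz\ge\tfrac{a\kappa}4te-at^2\ge\tfrac{a\kappa}8te.\qquad∎$$

The next lemma is a finite-length argument of Łojasiewicz type.

**Lemma C.3.** *Let $c'>0$ be a constant. Suppose $w\ne0$ and $F(\beta_k)-F(w)\ge c'\tau_cR$ for all $k\le k_1$. If $\nu\Lambda$ is small enough, then*
$$\max_{k\le k_1}\|\beta_k-w\|\le2\|w\|,\qquad\sum_{k<k_1}\|\Delta_k\|\le C\Lambda\|w\|,\qquad\min_{k<k_1}\phi_k\|\Delta_k\|\ge\frac{c'\tau_cR}{2\|w\|}.$$

*Proof.* Write $f_k=F(\beta_k)-F(w)$, $r_k=\|\beta_k-w\|$ and $t_k=\|\Delta_k\|/(3r_k)$. For $k<k_1$, (A.4) gives $t_k\le1$ and $f_{k+1}\le\phi_k\|\Delta_k\|r_k$. With (A.6), this yields $f_k/f_{k+1}\ge1+t_k\ge e^{t_k/2}$. Hence
$$\sum_{k<k_1}t_k\le2\log\frac{CR^2}{c'\tau_cR}\le C\Lambda.$$
The first line of (A.4) also gives $r_{k+1}\le r_k+2\nu\|\Delta_k\|=(1+6\nu t_k)r_k$. Therefore $r_k\le e^{6C\nu\Lambda}\|w\|\le2\|w\|$, and all three claims follow. ∎

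### C.4 Proof of Theorem 3(ii) and (iii)

We may assume $N<\infty$. For $k<N$ we have $\|\beta_k-\hat\beta\|\ge R/3$. By Lemma C.2, Lemma C.3 applies with $w=\hat\beta$ and $k_1=N-1$. Together with (A.6), it gives
$$\max_{k<N}\|\Delta_k\|\le9R,\qquad\sum_{k<N}\|\Delta_k\|\le C\Lambda R,\qquad\phi_k\|\Delta_k\|\ge c\tau_c\quad(k\le N-2). \tag{C.3}$$
These constants do not depend on α.

Call β *low-score* if $\|\psi(\beta)\|_n<(1+\alpha/2)\tau_c$, and *high-score* otherwise. At a low-score point, Markov's inequality shows that at least $\alpha n/8$ scores have modulus below $(1+3\alpha/4)\tau_c$. By Lemma A.1(iii),
$$\#\{i:|y_i-x_i^\top\beta|\le C_\alpha\tau_c\}\ge\alpha n/8. \tag{C.4}$$
In particular, zero is high-score by Lemma C.1(d).

By (A.3) and (A.1),
$$\phi_k\|(\Delta_k)_{\mathcal S}\|\le K\|\psi(\beta_k)\|_n+\lambda\sqrt s,\qquad \phi_k\|\Delta_k\|\ge\|\operatorname{soft}(\nabla\mathcal L(\beta_k),\lambda)\|.$$
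If $\beta_k$ is high-score, Lemma C.1(b) gives $\|(\Delta_k)_{\mathcal S}\|\le2K\|\Delta_k\|/M$. If it is low-score, then $\|(\Delta_k)_{\mathcal S}\|\le3K\tau_c/\phi_k$.

Let $\mathcal K$ be the set of $k<N$ for which $\beta_k$ is low-score. Then
$$\frac R2\le\|(\beta_N)_{\mathcal S}\|\le\Big(\frac{2K}M+\nu\Big)C\Lambda R+3K\sum_{k\in\mathcal K}\frac{\tau_c}{\phi_k}.$$
The first term on the right is eventually at most $R/4$. Therefore
$$\sum_{k\in\mathcal K}\frac{\tau_c}{\phi_k}\ge\frac R{12K}. \tag{C.5}$$

*Part (ii).* Since $\beta_0$ is high-score, $\phi_0\|\Delta_0\|\ge M\tau_c$, and so $\tau_c/\phi_0\le9R/M$. We always have $\phi_k\ge\gamma^{-k}\phi_0$, so (C.5) forces $\gamma^N\ge cM$. In the monotone variant $\phi_k\ge\phi_0$, and (C.5) forces $N\ge cM$.

*Part (iii).* Each $k\in\mathcal K$ satisfies $1\le k\le N-1$. By (C.3), $\tau_c/\phi_k\le\gamma\tau_c/\phi_{k-1}\le C\|\Delta_{k-1}\|$. Hence
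$$\sum_{k\in\mathcal K}\|\Delta_{k-1}\|\ge cR. \tag{C.6}$$

To a trial made at β, attach the variable $W=\|b-\beta\|\,\mathbf 1\{\tilde b\text{ is low-score}\}$. Condition on the data and on all earlier trials. If $b=0$ or $b=\beta$, then $W=0$.

Otherwise, let $j$ be the dithered coordinate. The $i$th residual at $\tilde b$ is uniform on an interval of length $\nu|x_{ij}|\,\|b-\beta\|$. If $|x_{ij}|\ge\alpha/20$, it lies in $[-C_\alpha\tau_c,C_\alpha\tau_c]$ with probability at most $C\tau_c/(\nu\|b-\beta\|)$. By (C.4) and Lemma C.1(d), a low-score $\tilde b$ requires this event for at least $\alpha n/16$ such rows. Markov's inequality gives
$$\mathbb E(W\mid\text{data, earlier trials})\le C\tau_c/\nu.$$

By part (ii) we may assume $k\ge c\Lambda$. By (2.2), (C.2) and Condition 2, the first $k$ iterations then contain at most $Ck$ trials. If $N\le k$, (C.6) shows that the variables $W$ of the first $Ck$ trials sum to at least $cR$. Given the data, this has probability at most $Ck\tau_c/(\nu R)$, again by Markov's inequality. ∎

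### C.5 Proof of Theorem 4

*Step 1: initial decrease.* The interpolator $w=X^\top(XX^\top)^{-1}y$ satisfies $\|w\|\le CR\sqrt{n/d}$ and
$$F(w)\le\lambda\sqrt d\,\|w\|\le C\sqrt\Lambda\,\tau_cR.$$
Suppose that $F(\beta_k)\ge F(w)+\tau_cR$ for all $k\le k_1$. The last two bounds of Lemma C.3, with (C.2), give
$$k_1\le C\Lambda\,\frac{(d/n)\|w\|^2}{\tau_cR}\le C\Lambda\frac R{\tau_c}.$$
After that many iterations, therefore, $f_k:=F(\beta_k)-F(\hat\beta)\le C\sqrt\Lambda\,\tau_cR$.

*Step 2: support sizes.* Put $g_k=\phi_k\|\Delta_k\|/\tau_c$. By (A.3), $\phi_k|(\Delta_k)_j|\ge\lambda/\Lambda$ in two cases:

- the index $j$ is counted by $n_+(\psi(\beta_k))$;
- the index $j$ lies in $\operatorname{supp}\beta_{k+1}$ and is not counted by $n_-(\psi(\beta_k))$.

There are at most $\Lambda^2\tau_c^2g_k^2/\lambda^2=n\Lambda g_k^2/2$ such indices. Lemma C.1(c) now gives
$$n_-(\psi(\beta_k))+\|\beta_{k+1}\|_0\le Cn\Lambda(1+g_k^2).$$
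Every trial increment at iteration $k\ge1$ is supported in $\operatorname{supp}\beta_k\cup\{j:|\nabla_j\mathcal L(\beta_k)|>\lambda\}$. It thus has at most $Cn\Lambda(1+g_{k-1}^2+g_k^2)$ nonzero entries.

Splitting a vector into blocks of size $m$ gives $\|Xv\|_n^2\le K^2\lceil\|v\|_0/m\rceil\|v\|^2$. Consequently, if iteration $k$ contains a rejection, then
$$\phi_k\le C\Lambda^2(1+g_{k-1}^2+g_k^2). \tag{C.7}$$
The same bound holds trivially if $\phi_k\le1$. In every other iteration, $\phi_k=\phi_{k-1}/\gamma>1$. By (C.2), the bound (C.7) therefore holds at least once in any $C\Lambda$ consecutive iterations.

*Step 3: decrease.* When (C.7) holds, (A.6) and $\phi_{k-1}\le\gamma\phi_k$ give
$$f_{k-1}-f_{k+1}\ge c\tau_c^2\,\frac{g_{k-1}^2+g_k^2}{\phi_k}\ge\frac{c\,\tau_c^2}{\Lambda^2}\min(1,g_k^2).$$
If $f_{k+1}>f_k/2$, then (A.4) and Lemma C.2 give
$$\tau_cg_k\ge\frac{f_k}{2\|\beta_k-\hat\beta\|}\ge c\min(\tau_c,\sqrt{f_k}).$$
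Otherwise $f_k-f_{k+1}\ge f_k/2$. In both cases,
$$f_{k-1}-f_{k+1}\ge c\Lambda^{-2}\min(\tau_c^2,f_k).$$
By Step 1, $f_k$ falls below $\tau_c^2$ within $C\Lambda^{7/2}R/\tau_c$ iterations. Afterwards it halves every $C\Lambda^3$ iterations.

Once $f_k$ is below a small multiple of $\tau_c^2$, Lemma C.2 gives $\|\beta_k-\hat\beta\|\le C\sqrt{f_k}$. Then (A.5), (A.6) and (C.2) give $\omega(\beta_{k+1})\le C(d/n)\sqrt{f_k}$. A further $C\Lambda^3\{\Lambda+\log(\tau_c/\epsilon)\}$ iterations therefore suffice. ∎

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* **40**.

Asl, A. and Overton, M. L. (2020). Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions. *Optim. Methods Softw.* **35**.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2**.

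Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9**.

Ding, L. and Wang, A. L. (2023). Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873.

Fan, J., Li, Q. and Wang, Y. (2017). Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. *J. R. Stat. Soc. B* **79**.

Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46**.

Li, X., Jiang, H., Haupt, J., Arora, R., Liu, H., Hong, M. and Zhao, T. (2016). On fast convergence of proximal algorithms for SQRT-Lasso optimization: don't worry about its nonsmooth loss function. arXiv:1605.07950.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* **45**.

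Mayrink Verdun, C., Melnyk, O., Krahmer, F. and Jung, P. (2024). Fast, blind, and accurate: tuning-free sparse regression with global linear convergence. *Proc. 37th Conference on Learning Theory*.

Nesterov, Y. (2013). Gradient methods for minimizing composite functions. *Math. Program.* **140**.

Pan, X., Sun, Q. and Zhou, W.-X. (2021). Iteratively reweighted ℓ₁-penalized robust regression. *Electron. J. Stat.* **15**. arXiv:1907.04027.

Rockafellar, R. T. (1976). Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **14**.

Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2023). Computationally efficient and statistically optimal robust high-dimensional linear regression. arXiv:2305.06199.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* **23**.

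Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**.
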